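# Pure dynamic programming for Euclidean clustering: a threshold at the exponent $d/(d-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation scheme of Kolliopoulos and Rao for Euclidean $k$-median is a *pure dynamic program*: it assembles a solution by taking minima and sums in a table whose layout does not depend on the weights of the points. We study how far such algorithms can go when each point pays the $z$-th power of its distance to the nearest of at most $k$ facilities. Fix $d\ge2$ and $z\ge1$, and let the input be a weighted $d$-dimensional grid with $n$ points. We prove, with no complexity assumption, that for every $\varepsilon\ge n^{-1/d}$ and a suitable $k$, a pure dynamic program with expected ratio $1+\varepsilon$ has size $\exp(\Omega(\varepsilon^{-d/z}n^{1-1/d-1/z}))$. For fixed small $\varepsilon$, a new structure theorem gives polynomial size when $z\le d/(d-1)$, and otherwise matches the exponent of the lower bound up to a factor $O(\log n)$. Thus pure dynamic programming extends to $k$-means in the plane, but not in three dimensions. For $k$-median it cannot improve the exponent $(\log(1/\varepsilon)/\varepsilon)^{d-1}$ of Kolliopoulos and Rao by more than its logarithmic factors.

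**Keywords:** approximation schemes, $k$-median, $k$-means, facility location, tropical circuits, lower bounds.

## 1 Introduction

An instance of *$(k,z)$-clustering* consists of a finite set $X\subset\mathbb R^d$, nonnegative weights $w_v$ for $v\in X$, and a positive integer $k$. The goal is to open a set $F\subseteq X$ of at most $k$ facilities that minimizes

$$\mathrm{cost}_w(F)=\sum_{v\in X}w_v\,\mathrm{dist}(v,F)^z .$$

The case $z=1$ is $k$-median and the case $z=2$ is $k$-means. In *uncapacitated facility location* the bound $k$ is replaced by a cost $c_f$ for opening $f$.

A dynamic program is *pure* if its recurrence uses only minima and sums and is fixed before the weights are known. The recurrence may depend in any way on $X$, $k$, the accuracy and random bits. We consider programs that construct a solution and count the facilities they open, and ask when a small one can come within a factor $1+\varepsilon$ of the optimum.

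### 1.1 Previous Work

Arora, Raghavan and Rao [2] adapted Arora's dissection [1] to obtain an approximation scheme for planar $k$-median. Kolliopoulos and Rao [12] let the dissection depend on the unknown facilities and reached time $2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}n\log^{d+6}n$ in $\mathbb R^d$. Once the points lie on a grid, both algorithms search the table of a pure dynamic program.

The first schemes for $k$-means in fixed dimension came much later and used local search [6, 7]. Cohen-Addad [3] remarked that it was unclear whether the techniques of [2, 12] could handle $k$-means, and identified facilities close to a cut as the obstacle. Cohen-Addad, Feldmann and Saulpic [4] made dissections work by first computing a constant-factor solution and using it to relocate some points. Their table therefore depends on the weights. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [5] improved this approach to time $2^{\tilde O(\varepsilon^{-(d-1)})}n\,\mathrm{polylog}\,n$ for both objectives, and excluded time $2^{o(\varepsilon^{-(d-1)})}n^{O(1)}$ under Gap-ETH. These bounds do not distinguish $k$-median from $k$-means, and they leave open whether the preliminary solution is needed.

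Pure dynamic programs are modeled by $(\min,+)$ circuits, for which lower bounds go back to Jerrum and Snir [8]. Jukna and Seiwert [9] proved the first ones for approximation. Korhonen [13] and Kluk and Nederlof [11] treated exact computation on graphs of given width. We know of no earlier bound in this model for approximate geometric clustering.

### 1.2 Results and Techniques

**Results.** Fix $d\ge2$ and $z\ge1$. Let $X$ be the grid of side $\Delta$, with $n=\Delta^d$ points, and put

$$\alpha=d-1-d/z .$$

For every $\varepsilon\ge1/\Delta$ we find a $k$ for which every $(1+\varepsilon)$-approximate pure dynamic program, even a randomized one, has size

$$\exp\big(\Omega(\varepsilon^{-d/z}\Delta^{\alpha})\big).\tag{1}$$

The program need not use rectangles, portals or any geometric decomposition.

Taking $\Delta=\lceil1/\varepsilon\rceil$ gives $2^{\Omega(\varepsilon^{-(d-1)})}$ for $k$-median. Unlike the bound of [5], this is unconditional, but it is restricted to the model. For $k$-means in $\mathbb R^3$, (1) reads $\exp(\Omega(\varepsilon^{-3/2}n^{1/6}))$. Here $\varepsilon$ may be large, so programs of polynomial size have ratio $\Omega(n^{1/9}/\log^{2/3}n)$, although the problem has a nearly linear-time approximation scheme. Some departure from pure dynamic programming, such as the one in [4, 5], is therefore necessary.

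Conversely, for fixed $\varepsilon\le1/2$ and any subset of the grid, we construct programs of size $\Delta^{O_\varepsilon(1)}$ if $\alpha\le0$. If $\alpha>0$ and $\Delta$ is large, their size is $\exp(O(\varepsilon^{-d/z}\Delta^\alpha\log\Delta))$. So polynomial size is possible exactly when $z\le d/(d-1)$. Planar $k$-means lies on the threshold, and $k$-median is the only objective in the family that works in every fixed dimension. The upper bounds locate the threshold and are not meant to compete in speed with [4, 5].

**Techniques.** A rough calculation explains (1). Scatter $k$ pairs of adjacent grid points at mutual distance about $\lambda$. The optimum is $k$. A balanced cut splits about $k/\Delta$ pairs. A split pair needs a second facility, and taking it from another pair costs about $\lambda^z$. This is unaffordable once $\lambda^z$ exceeds $\varepsilon\Delta$, so the program must contain a cut that avoids most of these splits. A fixed cut does so with probability $\exp(-\Omega(k/\Delta))$, and substituting $k\approx(\Delta/\lambda)^d$ gives (1).

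To prove this for arbitrary programs, we attach to each node the set of points that the rest of the program may rely on it to serve. The plan of extracting one separator per node and defeating all of them with a random instance follows Korhonen [13]. The choice of a balanced node is the standard one for monotone circuits (cf. [8]).

For the upper bound we take two ideas from [12]: cutting at random in the middle third, and sending a point that loses its facility to one on its own side of the cut. We replace portals by a short list of facilities that both sides may use. A facility is listed when the cut is close to it relative to the empty region facing it. The empty regions overlap little, which keeps the list short even at the threshold. Using finer precision where crossings are rare is also the principle of the sparsity-sensitive patching of [10].

Section 2 defines the model and Section 3 proves the lower bound. Section 4 proves the structure theorem. Section 5 builds the dynamic program and treats facility location.

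## 2 Preliminaries

Constants in asymptotic notation depend only on $d$ and $z$. We write $[\Delta]=\{1,\dots,\Delta\}$ and assume $\Delta\ge2$ and $\emptyset\ne X\subseteq[\Delta]^d$. The distance to the empty set is infinite.

A *program* on $X$ is a directed acyclic graph with an output node. Its *size* is its number of nodes. Each internal node has two children and is labeled $\min$ or $+$. Each leaf is one of the following:

- an *opening* of a point $f\in X$, with value $c_f$;
- a *charge* of a constant $a\ge0$ to a point $v\in X$, with value $a\,w_v$.

We write $\Phi(c,w)$ for the value of the output when $c,w\ge0$.

A *derivation* is a tree obtained by unfolding the program from the output, keeping both children at each occurrence of a $+$ node and one child at each occurrence of a $\min$ node. Thus $\Phi(c,w)$ is the least total leaf value of a derivation. The program is *sound* if every derivation opens a nonempty set $F$ and charges each $v\in X$ at least $\mathrm{dist}(v,F)^z$ in total.

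A *$k$-program* is a sound program in which every derivation has at most $k$ opening leaves. It is *$(1+\varepsilon)$-approximate* if

$$\Phi(0,w)\le(1+\varepsilon)\min_{|F|\le k}\mathrm{cost}_w(F)\qquad\text{for all }w .$$

A *randomized* program is a distribution over sound programs, independent of $c$ and $w$. Its size is the largest size in its support. The approximation guarantee is then required only in expectation.

**Remark 1** The table in Sections 5.1–5.2 of [12], read with weighted points and exact service costs, is a randomized $k$-program. An entry is a minimum of sums of smaller entries and portal-respecting service costs, and facility counts add up. The faster version in Section 5.3 of [12] searches among the same derivations. This observation motivates the model and is not used in the proofs.

## 3 The lower bound

Let $X=[\Delta]^d$ and $\varepsilon\ge1/\Delta$. Set

$$\beta=\frac{2^{-5^d}}{25\,d^2\,5^d},\qquad r=\big\lceil(16\varepsilon\Delta/\beta)^{1/z}\big\rceil,\qquad\kappa=r^z/4,\qquad\lambda=8r .$$

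Then $\kappa\ge4\varepsilon\Delta/\beta\ge2$ and $\lambda=\Theta((\varepsilon\Delta)^{1/z})$. Assume for now that $\Delta\ge4\lambda$. Let $m$ be the largest multiple of $3$ with $(m+1)\lambda\le\Delta$, and let $k=m^d$. Then

$$k/\Delta=\Theta(\Delta^{d-1}/\lambda^d)=\Theta(\varepsilon^{-d/z}\Delta^\alpha).\tag{2}$$

The *sites* are the $k$ points of $\lambda\cdot[m]^d$. The *star* of a site consists of the $d\lambda$ unit grid edges on the $d$ axis-parallel segments of length $\lambda$ centered at it.

We draw a random instance as follows. Every site tosses a fair coin. A site is *active* if it gets heads and all other sites within $\ell_\infty$-distance $2\lambda$ get tails. An active site takes as its *pair* the two ends of a uniformly random edge of its star. An inactive site $u$ takes the pair $\{u,u+e_1\}$. Points in pairs have weight $1$, and all others have weight $0$.

Each $3\times\dots\times3$ block of sites contains at most one active site, so at most $k/9$ sites are active. Of two sites at $\ell_\infty$-distance $\lambda$, at most one is active. Hence distinct pairs are at distance at least $\lambda/2-1>2r$. The *zone* of a pair is the set of points within distance $r$ of it, and the zones are disjoint. Opening one point of every pair gives service cost $k$.

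A set $A\subseteq X$ is *balanced* if it contains between $k/5$ and $4k/5$ sites. It *splits* a pair or an edge if it contains exactly one of its two points.

**Lemma 1** *A fixed balanced set $A$ splits at most $\beta k/\Delta$ pairs with probability at most $\exp(-\beta k/(4\Delta))$.*

**Proof:** Join each site in $A$ to each site outside $A$ by the path through neighboring sites that corrects the coordinates in order. There are at least $\frac4{25}m^{2d}$ paths. A segment between neighboring sites lies on at most $m^{d+1}$ of them, since it determines $d-1$ of the $2d$ coordinates of their ends. So at least $\frac4{25}m^{d-1}$ segments have exactly one end in $A$.

Each such segment contains a split unit edge, which lies in the star of one of its ends. A site is an end of at most $2d$ segments. Thus at least $\frac2{25d}m^{d-1}$ sites have a split edge in their star. Keep the largest class of these sites with coordinates congruent modulo $5\lambda$, which is at least a $5^{-d}$ fraction.

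The pairs of the kept sites depend on disjoint sets of random choices. Each is split with probability at least $2^{-5^d}/(d\lambda)$. The number split therefore has mean at least $2\beta m^{d-1}/\lambda\ge2\beta k/\Delta$, and the Chernoff bound applies. □

Fix a sound program, and give every point the opening cost $\kappa$. Given an instance and a derivation, call a pair *regular* if exactly one opening leaf opens a point of its zone and each of its two points is charged less than $2\kappa$.

**Lemma 2** *A derivation with $t$ irregular pairs has value at least $(\kappa+1)k+(\kappa-1)t$.*

**Proof:** Attribute to each pair the openings in its zone and the charges to its points. A regular pair has an unopened point, so it accounts for at least $\kappa+1$. A pair with no opening in its zone has a point charged at least $r^z=4\kappa$. Hence every irregular pair has two openings or a point charged at least $2\kappa$, and accounts for at least $2\kappa$. □

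A *context* for a node $\nu$ is a derivation from which the subtree rooted at one occurrence of $\nu$ has been removed. Inserting any derivation subtree rooted at $\nu$ into any context for $\nu$ yields a derivation. Define

$$A_\nu=\{v\in X:\ \text{some context for $\nu$ charges $v$ less than $2\kappa$ and opens no point within distance $r$ of $v$}\}.$$

This set does not depend on the instance.

**Lemma 3** *If some derivation has $t\le k/100$ irregular pairs, then some $A_\nu$ is balanced and splits at most $t$ pairs.*

**Proof:** Mark the opening leaf of each of the $k'=k-t$ regular pairs. Descend from the root, always to a child with the most marked leaves below it, until at most $2k'/3$ remain. Let $\nu$ be the node reached, $\Sigma$ its subtree and $\Gamma$ the remaining context. Each of $\Sigma$ and $\Gamma$ has at least $k'/3$ marked leaves.

Let $v$ belong to a regular pair. If the marked leaf of the pair is in $\Sigma$, then $\Gamma$ witnesses that $v\in A_\nu$.

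Suppose instead that the leaf is in $\Gamma$. Then $\Sigma$ charges $v$ less than $2\kappa$ and opens nothing within distance $r$ of $v$. If $v$ were in $A_\nu$, we could insert $\Sigma$ into a witnessing context. The resulting derivation would charge $v$ less than $4\kappa=r^z$ and open nothing within distance $r$ of $v$, contradicting soundness. So $v\notin A_\nu$.

Thus no regular pair is split, and each of $A_\nu$ and its complement contains at least $k'/3$ pairs. All but at most $k/9$ pairs contain their sites, and $k'/3-k/9\ge k/5$. □

**Lemma 4** *Suppose a randomized sound program satisfies $\mathbb E\,\Phi(\kappa\mathbf 1,w)\le(\kappa+1+\varepsilon)k$ for every instance $w$ that can be drawn above. Then its size is at least $\exp(\beta k/(8\Delta))$.*

**Proof:** By Lemma 2 the excess $\Phi(\kappa\mathbf1,w)-(\kappa+1)k$ is nonnegative, and its mean is at most $\varepsilon k$. By Markov's inequality and averaging, some fixed program in the support has excess at most $2\varepsilon k$ with probability at least $1/2$ over the instance. Let $S$ be its size.

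On such an instance, Lemma 2 bounds the number of irregular pairs of an optimal derivation by

$$\frac{2\varepsilon k}{\kappa-1}\le\frac{4\varepsilon k}{\kappa}\le\frac{\beta k}{\Delta}\le\frac k{100}.$$

Lemmas 3 and 1 and a union bound over the nodes give $S\exp(-\beta k/(4\Delta))\ge1/2$. A single leaf is not sound on $X$, so $S\ge2$. Hence $S^2\ge2S\ge\exp(\beta k/(4\Delta))$. □

**Theorem 1 (Lower Bound)** *Fix $d\ge2$ and $z\ge1$. For all $\Delta\ge2$ and $\varepsilon\ge1/\Delta$ there is a $k$ such that every randomized $(1+\varepsilon)$-approximate $k$-program on $[\Delta]^d$ has size $\exp(\Omega(\varepsilon^{-d/z}\Delta^\alpha))$.*

**Proof:** If $\Delta<4\lambda$, then $\varepsilon^{-d/z}\Delta^\alpha=O(1)$, and the claim holds because the size is at least $2$. Otherwise take $k=m^d$. A $k$-program satisfies $\Phi(\kappa\mathbf1,w)\le\kappa k+\Phi(0,w)$, and on our instances $\mathbb E\,\Phi(0,w)\le(1+\varepsilon)k$. Apply Lemma 4 and (2). □

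**Remark 2** Zero weights are not essential. Giving the other points a sufficiently small weight $\Delta^{-O(1)}$ cannot decrease $\Phi$, and it raises the bound $(1+\varepsilon)k$ to at most $(1+2\varepsilon)k$. We may then run the construction with $2\varepsilon$. After scaling, the theorem holds for positive integer weights of polynomial size.

## 4 The Structure Theorem

Fix a nonempty set $F\subseteq[\Delta]^d$ of facilities and a parameter $\eta\in(0,1/2]$. Until the proof of Theorem 2 we assume $z\ge d/(d-1)$, so that $z>1$ and $\alpha\ge0$. Put $M=\eta^{-d/z}$.

A *box* is a product of $d$ intervals of integers. Its *sidelength* $s$ is the largest number of integers in one of them. If $s\ge2$, let $j$ be the first coordinate attaining $s$. An *admissible cut* is a hyperplane $x_j=\tau$, with $\tau\in\mathbb Z+\frac12$, that leaves at least $s/3$ of these integers on each side. There are $s-2\lceil s/3\rceil+1\ge s/4$ admissible cuts. The definition gives the following.

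**Fact 1** *In a nested sequence of boxes produced by admissible cuts, suppose that a box of sidelength $s$ and a later one of sidelength $s'$ are cut in the same coordinate. Then $s'\le2s/3$, and the two cuts are at least $s'/3$ apart.*

A *cell* $(R,P)$ consists of a box $R$ and a *list* $P\subseteq F$ of facilities that are already open. Its *visible set* is $K=P\cup(F\cap R)$.

A *cube* is a set $\prod_i[a_i\ell,(a_i+1)\ell)$ with integers $a_i$ and side $\ell\in\{1,2,4,\dots\}$. It is *fresh* for the cell if $\ell\le s$ and it contains a point of $F\cap R$ but no point of $P$. In a fresh cube $Q$ choose a point $f_Q\in K\cap Q$ with least $j$-th coordinate, and put

$$L_Q=\min\Big\{s,\ \mathrm{dist}\big(f_Q,\{g\in K:g_j\le(f_Q)_j-\ell\}\big)\Big\},\qquad\mu_Q=\Big(\frac\ell s\Big)^d\Big(\frac{L_Q}\ell\Big)^{1/2}.$$

Call $Q$ *exposed* if $L_Q\ge8\sqrt d\,\ell$. Let $\ell_0$ be the largest power of two not exceeding $\max\{1,\eta^2s\}$. For an admissible cut $\tau$, let $\Lambda(\tau)$ consist of:

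- (a) the point $f_Q$ of every fresh cube of side $\ell_0$;
- (b) the point $f_Q$ of every exposed cube for which $h=(f_Q)_j-\tau$ satisfies $h>0$ and $(h/s)^{1+\alpha}\le M\mu_Q$;
- (c) the points given by (b) when the direction of coordinate $j$ is reversed throughout.

The decomposition applies two processes.

**Prune:**
*Input:* a cell $(R,P)$ of sidelength $s\ge2$.
*Process:* Choose a maximal set $N\subseteq R$ with pairwise distances greater than $\eta^2s$. Keep the points of $P$ within distance $s$ of $R$. If $P\neq\emptyset$, also keep a point of $P$ nearest to each $x\in N$.
*Output:* the box $R$ with the list of kept points.

**Split:**
*Input:* a cell $(R,P)$ output by Prune.
*Process:* Order the admissible cuts by increasing $|\Lambda(\tau)|$. Choose $\tau$ uniformly from the first half, rounded up, and open $\Lambda(\tau)$.
*Output:* the two resulting boxes, each with the list $P\cup\Lambda(\tau)$.

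A *step* is Prune followed by Split. Given all earlier choices, any particular cut has probability at most $8/s$. We start from $([\Delta]^d,\emptyset)$ and stop at boxes $\{v\}$, where we open $v$ if $v\in F\setminus P$. Let $\tilde D(v)$ be the distance from $v$ to the visible set of its final cell.

Visible sets only shrink along a branch. Each facility is opened exactly once, because it can be opened only in a box containing it and then stays listed in all later such boxes.

We first bound the lists.

**Lemma 5** *In every cell, $\sum_{Q\text{ exposed}}\mu_Q=O(1)$.*

**Proof:** For an exposed cube $Q$ of side $\ell$, let $T_Q\subset\mathbb R^d$ be the tube that has the same projection as $Q$ on the coordinates other than $j$, and satisfies

$$(f_Q)_j-L_Q/2\le x_j\le(f_Q)_j-L_Q/4 .$$

Its volume is $\ell^{d-1}L_Q/4$, so $\mu_Q=4s^{-d}\,\mathrm{vol}(T_Q)\,(\ell/L_Q)^{1/2}$.

Let $x\in T_Q$. Then $\mathrm{dist}(x,f_Q)\le L_Q/2+\sqrt d\,\ell\le5L_Q/8$. A point $g\in K$ with $g_j>(f_Q)_j-\ell$ is at distance at least $L_Q/4-\ell\ge\ell$ from $x$. Any other point of $K$ is at distance at least $L_Q$ from $f_Q$, and so at least $3L_Q/8\ge\ell$ from $x$. Writing $\delta(x)=\mathrm{dist}(x,K)$, we obtain

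$$\ell\le\delta(x)\le L_Q .$$

Suppose $x$ also lies in $T_{Q'}$, where $Q'$ has the same side and $(f_{Q'})_j\le(f_Q)_j$. The two cubes have the same projection, and $x_j<(f_{Q'})_j\le(f_Q)_j\le x_j+L_Q/2$. Hence $\mathrm{dist}(f_Q,f_{Q'})<L_Q$, which forces $(f_{Q'})_j>(f_Q)_j-\ell$. So $x$ lies in at most two tubes for each $\ell$.

All tubes lie within distance $s$ of $R$, so their union $T$ has volume $O(s^d)$. Summing over powers of two $\ell$ gives

$$\sum_Q\mu_Q\le4s^{-d}\int_T\ \sum_{\ell\le\delta(x)}2\Big(\frac{\ell}{\delta(x)}\Big)^{1/2}dx=O(1).\qquad\square$$

**Lemma 6** *Every list has $O(\eta^{-d/z}\Delta^\alpha+\eta^{-2d}\log\Delta)$ points if $\alpha>0$, and $O(\eta^{-2d}\log(1/\eta))$ points if $\alpha=0$.*

**Proof:** Rule (a) contributes $O(\eta^{-2d})$ points to $\Lambda(\tau)$. Rule (b) selects $Q$ when $0<h\le H$, where $H=s(M\mu_Q)^{1/(1+\alpha)}$. Since $h\in\mathbb Z+\frac12$, this happens for no cut if $H<1/2$, and for at most $2H$ cuts otherwise. In both cases the number of cuts is at most $(2H)^{1+\alpha}=(2s)^{1+\alpha}M\mu_Q$. Rule (c) is symmetric.

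By Lemma 5, the average of $|\Lambda(\tau)|$ over the admissible cuts is

$$O(Ms^\alpha+\eta^{-2d}).\tag{3}$$

The chosen cut opens at most twice this average. If $\alpha>0$, summing (3) along a branch and using Fact 1 proves the claim.

Let $\alpha=0$, so that each step opens $O(\eta^{-2d})$ points. Fix a box $R$ of sidelength $s\ge2$ in the decomposition, and let $U$ be the set of points within distance $s$ of $R$. After Prune, its list has at most $|N|=O(\eta^{-2d})$ points outside $U$. It suffices to show that $O(\log(1/\eta))$ ancestors of $R$ open a point of $U$. Write $s'$ for the sidelength of an ancestor.

CASE A. *$s'\le16\eta^{-2d}s$.* By Fact 1 there are $O(\log(1/\eta))$ such ancestors.

CASE B. *$s'>16\eta^{-2d}s$, and the cut is within distance $2s$ of $R$.* Two such cuts in the same coordinate would be at most $5s$ apart, contradicting Fact 1. So there are at most $d$ such ancestors.

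CASE C. *$s'>16\eta^{-2d}s$, and the cut is farther than $2s$ from $R$.* Suppose the ancestor opens $f\in U$ on behalf of a fresh cube $Q$ of side $\ell$. We claim that $\ell\ge2s$. Under rule (a), $\ell>\eta^2s'/2\ge2s$. Under (b) or (c) we have $h>s$, so

$$s/s'\le M\mu_Q\le M(\ell/s')^{d-1/2}\le M(\ell/s')^{3/2}.$$

If $\ell<2s$, this gives $s'<8M^2s\le8\eta^{-2d}s$, a contradiction.

Let $\ell_1$ be the power of two in $[s,2s)$. The cube of side $\ell_1$ containing $f$ lies in $Q$, so it held no listed point when this Split began. Afterwards it holds $f$, which is never pruned on the way to $R$. Each cube of side $\ell_1$ therefore accounts for at most one ancestor of this case, and only $O(1)$ such cubes meet $U$. □

We now follow a grid point $v$ down its branch.

**Lemma 7** *A step at sidelength $s$ increases the distance from $v$ to the visible set by at most $(2+\sqrt d)\eta^2s$. In particular, visible sets are never empty.*

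**Proof:** Some $x\in N$ is within $\eta^2s$ of $v$, and Prune keeps a listed point nearest to $x$. So Prune adds at most $2\eta^2s$. A facility that Split makes invisible lies in $F\cap R$. Its cube of side $\ell_0$ contains a point of $P\cup\Lambda(\tau)$, at distance at most $\sqrt d(\ell_0-1)\le\sqrt d\,\eta^2s$ from it. □

Large boxes need a sharper estimate. Put $\gamma=1/(2d-1)$ and $\psi(x)=\min\{x,x^{-\gamma}\}\le1$, with $\psi(\infty)=0$.

**Lemma 8** *Consider Split on a cell with sidelength $s$ and visible set $K$. Let $v\in R$ and $f\in K$ satisfy $v_j<f_j$, and put*

$$D=\mathrm{dist}(v,f),\qquad L=\mathrm{dist}\big(f,\{g\in K:g_j\le v_j\}\big),\qquad\rho=(\eta sD^{z-1})^{1/z}.$$

*Let $K'$ be the visible set of the child containing $v$. Then*

$$\mathbb E\big[\mathrm{dist}(v,K')^z\,\mathbf 1_{f\notin K'}\big]=O(D^z)\cdot\Big(\frac Ds+\eta\,\psi(L/\rho)+\eta\,\psi(s/\rho)\Big).$$

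*The mirrored statement holds if $v_j>f_j$. If $v_j=f_j$, then $f\in K'$.*

**Proof:** The event $f\notin K'$ requires that $f\in F\cap R$ and that the cut separate $v$ from $f$. This proves the last claim and shows that the event has probability at most $8D/s$. By symmetry assume $v_j<\tau<f_j$ and $f\notin K'$. Let $\bar L=\min\{L,s\}$.

Every $g\in K$ with $g_j\le v_j$ stays visible, so $\mathrm{dist}(f,K')\le L$. Rule (a) gives $\mathrm{dist}(f,K')\le\sqrt d\,s$. Hence $\mathrm{dist}(f,K')\le\sqrt d\,\bar L$.

Let $\ell$ be the least power of two with $\ell\ge\max\{D,\,2\rho(\rho/\bar L)^\gamma\}$. We claim that also $\mathrm{dist}(f,K')=O(\ell)$. This is clear if $\bar L\le16\sqrt d\,\ell$. Otherwise let $Q$ be the cube of side $\ell$ containing $f$. We show that $Q$ meets $K'$.

If $Q$ is not fresh, it contains a point of $P$. If it is fresh and $(f_Q)_j<\tau$, then $f_Q\in K'$. In the remaining case $h=(f_Q)_j-\tau$ satisfies $0<h\le D$. Any $g\in K$ with $g_j\le(f_Q)_j-\ell$ has $g_j\le f_j-D\le v_j$, and is thus at distance at least $L-\sqrt d\,\ell$ from $f_Q$. So $L_Q\ge\bar L/2\ge8\sqrt d\,\ell$, and $Q$ is exposed. Since $(1+\gamma)(d-\frac12)=d$ and $\gamma(d-\frac12)=\frac12$,

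$$M\mu_Q\ge Ms^{-d}\ell^{\,d-1/2}(\bar L/2)^{1/2}\ge M(\rho/s)^d=(D/s)^{1+\alpha}\ge(h/s)^{1+\alpha}.$$

Rule (b) opens $f_Q$, and the claim follows.

The two bounds together give $\mathrm{dist}(v,K')=O(D+\rho\,\psi(\bar L/\rho))$. Raise this to the power $z$ and multiply by $8D/s$. The lemma follows from $(D/s)\rho^z=\eta D^z$ and $\psi(\bar L/\rho)^z\le\psi(L/\rho)+\psi(s/\rho)$. □

**Theorem 2 (Structure Theorem)** *Fix $d\ge2$ and $z\ge1$, and let $0<\varepsilon\le1/2$. For every nonempty $F\subseteq[\Delta]^d$ there is a random decomposition of the above form such that*

$$\mathbb E\,\tilde D(v)^z\le(1+\varepsilon)\,\mathrm{dist}(v,F)^z\qquad\text{for every }v\in[\Delta]^d .$$

*In every outcome each list has at most $b$ points, where*

$$b=\begin{cases}O(\varepsilon^{-2d}\log(1/\varepsilon))&\text{if }z\le d/(d-1),\\ O(\varepsilon^{-d/z}\Delta^\alpha+\varepsilon^{-2d}\log\Delta)&\text{if }z>d/(d-1).\end{cases}$$

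**Proof:** First let $z\ge d/(d-1)$, and take $\eta$ to be a sufficiently small constant times $\varepsilon$. Lemma 6 bounds the lists. If $v\in F$ then $\tilde D(v)=0$, so assume $v\notin F$.

Call a step on the branch of $v$ *early* if it begins with $\mathrm{dist}(v,K)\le\eta s$. The distance never decreases and $s$ never increases, so the early steps come first. Prune does not remove the nearest visible facility in an early step. Break ties by a fixed order, so that this facility changes only when it becomes invisible.

Condition on the history up to a moment when a facility $f$ becomes the nearest, at distance $D$. Let $Z$ be the new distance if $f$ is lost in an early step, and let $Z=0$ otherwise. We claim that

$$\mathbb E\,Z^z\le\theta D^z,\qquad\text{where }\theta=O(\eta).\tag{4}$$

It suffices to bound, for every outcome, the sum of the estimates of Lemma 8 over the ensuing early steps that begin with $f$ visible. Consider those that cut a given coordinate $j$ with $v_j\ne f_j$. By Fact 1, $s$ falls by a factor of at least $3/2$ from each to the next. This has three consequences.

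1. The terms $D/s$ are at most $\eta$ and grow geometrically, so they sum to $O(\eta)$.
2. The ratio $s/\rho$ falls by a factor of at least $(3/2)^{1-1/z}>1$ each time.
3. The value $L$ cannot decrease, because $K$ shrinks. So $L/\rho$ grows by a factor of at least $(3/2)^{1/z}$ each time, or is infinite.

The sum of $\psi$ along either sequence of ratios is $O(1)$, since it is dominated by two geometric series. Adding over the $d$ coordinates proves (4).

Let $Z_0=\mathrm{dist}(v,F)$. Let $Z_i$ be the distance after the $i$-th early loss, or $0$ if there is no such loss. By (4), $\mathbb E\,Z_i^z\le\theta^iZ_0^z$. The distance $D^*$ after all early steps is one of the $Z_i$, so

$$\mathbb E\,(D^*)^z\le Z_0^z/(1-\theta).$$

The first remaining step, if there is one, has $s<D^*/\eta$. By Fact 1 the sidelengths of the remaining steps sum to $O(D^*/\eta)$. Lemma 7 then gives $\tilde D(v)\le(1+O(\eta))D^*$, which proves the bound.

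If $z<z_0=d/(d-1)$, use the decomposition for $z_0$. By Jensen's inequality, $\mathbb E\,\tilde D(v)^z\le(\mathbb E\,\tilde D(v)^{z_0})^{z/z_0}\le(1+\varepsilon)\,\mathrm{dist}(v,F)^z$. □

## 5 The dynamic program

The decomposition depends on $F$, but each cell is described by a box and at most $b$ points. The program tries all such descriptions.

### 5.1 The table and its recurrence

Let $X\subseteq[\Delta]^d$ and $1\le k\le|X|$. There is an entry $T(R,P,i)$ for every box $R$, every $P\subseteq X$ with $|P|\le b$, and every $0\le i\le k$. The number $i$ bounds the facilities still to be opened in $R$.

For $R=\{v\}$ with $v\notin X$, the entry is $0$. For $R=\{v\}$ with $v\in X$, it is the minimum of $w_v\,\mathrm{dist}(v,P)^z$, available if $P\ne\emptyset$, and $c_v$, available if $i\ge1$. For larger boxes,

$$T(R,P,i)=\min\Big\{\sum_{f\in\Lambda}c_f+T(R_1,P'\cup\Lambda,i_1)+T(R_2,P'\cup\Lambda,i_2)\Big\}.$$

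The minimum ranges over the admissible cuts of $R$ into $R_1,R_2$, the sets $P'\subseteq P$ and $\Lambda\subseteq X\cap R$ with $|P'\cup\Lambda|\le b$, and the counts with $i_1+i_2+|\Lambda|\le i$. Entries with no available term are deleted, along with the terms that use them. The output is $T([\Delta]^d,\emptyset,k)$.

### 5.2 Size and approximation ratio

**Theorem 3** *Fix $d\ge2$ and $z\ge1$. For $0<\varepsilon\le1/2$, $X\subseteq[\Delta]^d$ and $1\le k\le|X|$, there is a deterministic $(1+\varepsilon)$-approximate $k$-program on $X$ of size $\Delta^{O(b)}$, with $b$ as in Theorem 2.*

**Proof:** The table has $\Delta^{O(b)}$ entries, each with $\Delta^{O(b)}$ terms. In any derivation, every listed point has been opened at an ancestor. Each $v\in X$ is either opened or charged the $z$-th power of its distance to a list. So the program is sound, and the counts allow at most $k$ openings.

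Let $F\subseteq X$ with $1\le|F|\le k$. Every outcome of the decomposition for $F$ gives a derivation that opens each point of $F$ once and charges $\tilde D(v)^z$ to each $v\in X$. The minimum over derivations is at most the expectation over outcomes. Hence

$$\Phi(c,w)\le\sum_{f\in F}c_f+(1+\varepsilon)\,\mathrm{cost}_w(F).\tag{5}$$

Setting $c=0$ completes the proof. □

Theorems 1 and 3 together give the threshold.

**Theorem 4** *Fix $d\ge2$, $z\ge1$ and $0<\varepsilon\le1/2$. For $n=\Delta^d$, let $S(n)$ be the maximum over $k$ of the least size of a $(1+\varepsilon)$-approximate $k$-program on $[\Delta]^d$. If $z\le d/(d-1)$, then $S(n)$ is bounded by a polynomial. Otherwise, for all sufficiently large $n$,*

$$\Omega\big(\varepsilon^{-d/z}n^{1-1/d-1/z}\big)\le\log S(n)\le O\big(\varepsilon^{-d/z}n^{1-1/d-1/z}\log n\big).$$

*Both statements also hold for randomized programs.*

The lower bound concerns a method, and its instances are easy for an algorithm that inspects the weights. It does not cover recurrences that use maxima, subtraction or fractional openings, or that estimate the optimum without opening facilities. We leave open whether the factor $\log n$ can be removed, and whether planar $k$-means has programs of size $g(\varepsilon)\,n^{O(1)}$ for some function $g$.

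### 5.3 Uncapacitated facility location

For facility location, soundness is a condition on values alone: it says that $\Phi(c,w)$ is never below the optimum. A sound program clearly has this property. For the converse, fix a derivation and a point $v$. Put unit weight on $v$ only, give the points opened by the derivation cost $0$, and give all others a sufficiently large cost. The derivation must then open a point and charge $v$ the required amount.

Suppose a randomized sound program on $[\Delta]^d$ satisfies (5) in expectation for all $c$, $w$ and nonempty $F$. This means that it approximates the service cost and loses nothing on the facility cost, as the Structure Theorem of [12] does for $z=1$. Such a program meets the hypothesis of Lemma 4, so the bound (1) applies whenever $\varepsilon\ge1/\Delta$. The program of Section 5.1 with $k=|X|$ satisfies (5). Theorem 4 therefore holds for this guarantee as well.

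Finally, suppose a randomized sound program only approximates the total cost within $1+\varepsilon$, where $\varepsilon$ is small. Run the construction of Section 3 with accuracy $1/\Delta$, which makes $\kappa$ and $\lambda$ constants, and choose $\Delta=\lfloor1/((\kappa+1)\varepsilon)\rfloor$. Then

$$\mathbb E\,\Phi(\kappa\mathbf1,w)\le(1+\varepsilon)(\kappa+1)k\le(\kappa+1+1/\Delta)k .$$

By Lemma 4 and (2), such a program needs size $2^{\Omega(\varepsilon^{-(d-1)})}$ on this grid of $O(\varepsilon^{-d})$ points.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[2] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. In *Proc. 30th STOC*, pages 106–113, 1998.

[3] V. Cohen-Addad. A fast approximation scheme for low-dimensional $k$-means. In *Proc. 29th SODA*, 2018. arXiv:1708.07381.

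[4] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[5] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. In *Proc. SoCG*, 2026. arXiv:2603.09846.

[6] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In *Proc. 57th FOCS*, 2016.

[7] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. In *Proc. 57th FOCS*, 2016.

[8] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29:874–897, 1982.

[9] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 49(1), 2020. arXiv:2012.12831.

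[10] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. *Journal of the ACM*, 72(6), 2025.

[11] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

[12] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean $k$-median problem. *SIAM Journal on Computing*, 37(3):757–782, 2007. Preliminary version in *Proc. 7th ESA*, 1999.

[13] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *Proc. 48th ICALP*, 2021. arXiv:2102.06901.
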